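# On the Cost of Overlapping Segments in Maximizing Unclipped STOI

Claude

*Autonomous unpublished manuscript*

**Abstract—** Short-time objective intelligibility (STOI) averages the correlation between clean and enhanced speech envelopes over overlapping segments of $N$ frames. The estimator that Kolbæk, Tan and Jensen derived for this criterion treats each segment separately, whereas an enhancement system must output one envelope. We ask how much of the segment-wise optimum $U$ one envelope can attain. For STOI without clipping, and for any posterior distribution, the best expected score $V$ is at least $\max(U^2,U/N)$. We prove that, for large $N$, this is the true worst case to within 3.1% at every value of $U$. The supremum of $U-V$ is exactly $1/4$ for every $N\ge3$. As $N\to\infty$, this gap is approached even by conditionally independent on/off frames of widely differing amplitudes. In contrast, for bounded i.i.d. frames with a nonconstant posterior mean, and signals much longer than a segment, the expected gap is $(c+o(1))N^{-3}$. We determine $c$ and give an explicit estimator that attains it.

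## I. Introduction

Speech enhancement systems are commonly evaluated with the STOI measure [1], and it is natural to ask what the best possible score is. Without its clipping step, STOI is an average of envelope linear correlations (ELCs), computed on segments of $N=30$ frames that advance one frame at a time.

Kolbæk, Tan and Jensen [2] derived the maximum mean ELC (MMELC) estimator of one segment. They argued that, under conditional independence, it approaches the minimum mean-square error (MMSE) estimator as $N\to\infty$. Their starting point is that STOI can be maximized segment by segment [2, Sec. III]. However, an interior frame belongs to $N$ segments, and each segment is centered and normalized separately. The optimal segments therefore need not be pieces of one envelope. In the experiments of [2], [3], overlapping estimates are averaged.

Other work optimizes STOI over whole utterances numerically, using binary masks [4] or neural networks [5]. Agreement between overlapping local estimates is also a familiar issue in spectrogram inversion [6] and patch-based restoration [7]. There, the consistent families of complex spectra or patches form a linear subspace. Such a subspace is closed under expectation, so posterior means are automatically consistent. Normalized segments do not have this property. To our knowledge, the resulting loss has not been quantified.

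In this paper we compare the segment-wise optimum $U$ with the best expected unclipped STOI $V$ of one envelope. We first show that $V\ge\max(U^2,U/N)$ for every posterior. The term $U^2$ comes from posterior sampling. It is a version of the classical argument behind noise ceilings for correlations [8], and it parallels the factor of two that sampling costs in mean-square error [9].

Our main result is that no estimator can improve substantially on this guarantee. The worst-case gap is exactly $1/4$ for every $N\ge3$. For large $N$, the guarantee is sharp to within 3.1% over its whole range, and conditional independence does not reduce the worst-case gap. Finally, for bounded i.i.d. frames with a nonconstant posterior mean, we find the exact coefficient of $N^{-3}$ in the gap for long signals.

## II. Envelope-Domain Enhancement and STOI

The frequency bands of unclipped STOI can be optimized separately, so we consider one band. Let $A\in\mathbb R^M$ be the clean envelope, $R$ the noisy observation, and $x\in\mathbb R^M$ an estimate of $A$. For $3\le N\le M$, there are $K=M-N+1$ segments
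$$W_m=\{m,\dots,m+N-1\},\qquad m=1,\dots,K.$$

For a set of frames $I$, let $H_Ix$ be the restriction of $x$ to $I$ with its sample mean removed, extended by zeros. Define
$$s_I(x)=\|H_Ix\|,\qquad e_I(x)=H_Ix/s_I(x),$$
with $e_I(x)=0$ if $s_I(x)=0$. A subscript $m$ on $H$, $s$ or $e$ stands for $W_m$. We write $\|\cdot\|_I$ for the Euclidean norm over $I$, and $\delta_i$ for the unit impulse at frame $i$. The unclipped STOI score is
$$d(A,x)=\frac1K\sum_{m=1}^K\langle e_m(A),e_m(x)\rangle .\tag{1}$$

Adding a constant to either envelope, or multiplying it by a positive number, leaves (1) unchanged. Every bounded example below can thus be shifted to be nonnegative. Likewise, if the noisy envelope is positive, restricting the estimator to gains in $[0,1]$ costs nothing. We do not model resynthesis of the waveform.

## III. Segment-Wise and Single-Envelope Estimators

Fix an observation $R=r$. The posterior of $A$ may be any probability distribution on $\mathbb R^M$. With
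$$\alpha_m=\mathbb E[e_m(A)\mid R=r],$$
the expected score of $x$ is
$$S(x)=\frac1K\sum_m\langle\alpha_m,e_m(x)\rangle .\tag{2}$$
The MMELC estimate of segment $m$ is the direction of $\alpha_m$ [2], and its expected ELC is $\|\alpha_m\|$. The two optimal values to be compared are therefore
$$U=\frac1K\sum_m\|\alpha_m\|,\qquad V=\sup_x S(x).\tag{3}$$
Both are Lipschitz functions of $(\alpha_m)$, so we may pass to limits in these vectors when constructing examples.

Define the loss on segment $m$ as
$$\Delta_m(x)=\|\alpha_m\|-\langle\alpha_m,e_m(x)\rangle\ge0.$$
Then $U-V=\inf_x K^{-1}\sum_m\Delta_m(x)$.

## IV. Relation to the MMELC Estimator

We first show that the MMELC directions of different segments can be essentially unrelated.

**Lemma 1.** *Let $P=\min(K,N)$. For each $m$, let $t_m$ be a zero-sum vector supported on $W_m$, with $\|t_m\|\le1$. There are finitely supported random envelopes $X_\Lambda$ such that $\mathbb E\,e_m(X_\Lambda)\to t_m/P$ for all $m$ as $\Lambda\to\infty$.*

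*Proof.* Choose $p$ uniformly from $\{1,\dots,P\}$, and start a new block at every frame congruent to $p$ modulo $N$. The complete blocks are the segments $W_m$ with $m\equiv p$.

On each complete block, place a zero-sum unit vector with a random sign, chosen so that its expectation is $t_m$. On incomplete blocks, place zeros. Finally, add the constant $(-1)^b\zeta\Lambda$ to the $b$th block, where $\zeta$ is an independent fair sign.

If $W_m$ is a block, which has probability $1/P$, the added constant has no effect and $e_m$ has mean $t_m$. Otherwise $W_m$ meets two consecutive blocks. Then $e_m$ converges to $\zeta$ times a normalized step, and this limit has mean zero. ∎

**Theorem 1.** *For every posterior,*
$$\max(U^2,U/N)\le V\le U.\tag{4}$$

*Proof.* The upper bound follows from $\Delta_m\ge0$. If $X$ is drawn from the posterior, then
$$V\ge\mathbb E\,S(X)=\frac1K\sum_m\|\alpha_m\|^2\ge U^2 .$$
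Next, apply Lemma 1 with $t_m=\alpha_m/\|\alpha_m\|$, or $t_m=0$ if $\alpha_m=0$. This gives $V\ge\lim\mathbb E\,S(X_\Lambda)=U/P\ge U/N$. ∎

By convexity, (4) also holds after $U$ and $V$ are averaged over observations and bands.

## V. Worst-Case Posteriors

### A. Fixed Segment Length

**Theorem 2.** *For every $N\ge3$, the supremum of $U-V$ over all signal lengths and posteriors is $1/4$.*

*Proof.* By (4), $U-V\le U-U^2\le1/4$.

For the converse, let $K=2L\le N-1$. All segments contain $O=\{2L,\dots,N\}$, which has at least two frames. Let $\phi$ be a zero-sum unit vector on $O$ and $\zeta$ a fair sign. Independently of $\zeta$, let
$$A=\begin{cases}\phantom{-}\phi+\zeta\Lambda\delta_{N+L}&\text{with probability }1/2,\\ -\phi+\zeta\Lambda\delta_{L}&\text{with probability }1/2.\end{cases}\tag{5}$$
Frame $L$ lies in exactly the first $L$ segments, and frame $N+L$ in exactly the last $L$. With $\varepsilon=(1+\Lambda^2(1-1/N))^{-1/2}$, it follows that
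$$\alpha_m=\tfrac{1-\varepsilon}{2}\phi\quad(m\le L),\qquad \alpha_m=-\tfrac{1-\varepsilon}{2}\phi\quad(m>L).$$

For every $m$, the sign of $\langle\phi,e_m(x)\rangle$ is that of $\langle\phi,x\rangle$. Hence one of the two groups of segments scores at most zero, and
$$\sum_m\Delta_m(x)\ge L(1-\varepsilon)/2 .$$
Dividing by $2L$ and letting $\Lambda\to\infty$ completes the proof. ∎

In words, (5) is a weak event of uncertain shape, with a strong event either before or after it. The early segments favor one shape and the late segments favor the other.

A large gap persists for long signals and moderate amplitudes. Repeat (5) with period $N+L$. No copy enters the $2L$ segments of another copy, and all remaining losses are nonnegative. Thus
$$U-V\ge\frac{(1-\varepsilon)L}{2(N+L)} .$$
For $N=30$, $L=14$ and $\varepsilon=0.1$, which is a contrast of about 20 dB, the gap exceeds $0.14$.

### B. Conditionally Independent Frames

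The frames in (5) are dependent, whereas [2] assumes that they are independent given the observation. For large $N$, this assumption does not improve the worst-case gap.

**Theorem 3.** *Fix an integer $k\ge1$ and $\varepsilon>0$. For all sufficiently large $N$, there are arbitrarily long posteriors with independent frames, each frame being either zero or one specified positive value, such that*
$$|U-k^{-1/2}|\le\varepsilon,\qquad V\le k^{-1}+\varepsilon .$$
*In particular, the case $k=4$ gives gaps arbitrarily close to $1/4$.*

The construction is as follows. Take a forest of complete $B$-ary trees with $k$ levels. After $N-1$ zero frames, list its nodes as frames in *preorder*, with each parent before its children. Let $\pi(i)$ be the rank of node $i$ in *postorder*, with each parent after its children.

A node at level $j$, where roots have level 1, is independently on with probability $1/(k-j+1)$. Its amplitude is $\Lambda^{\pi(i)}$ when it is on, and zero otherwise.

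For large $\Lambda$, a segment ending at a leaf is dominated by one of the $k$ nodes on the path to that leaf, each with probability $1/k$. The MMELC estimate gives equal weight to all $k$ nodes and scores about $k^{-1/2}$. Appendix A shows that a single envelope cannot, on average, do appreciably better than matching one of them.

The amplitudes here span many orders of magnitude, so the law of large numbers invoked in [2] does not apply.

### C. The Whole Range of Scores

For $0<u\le1$, define the worst-case curve
$$f_N(u)=\lim_{\varepsilon\downarrow0}\ \inf\{V:\ U\ge u-\varepsilon\},$$
where the infimum is over all signal lengths and posteriors.

**Theorem 4.** *For all sufficiently large $N$ and all $0<u\le1$,*
$$1\le\frac{f_N(u)}{\max(u^2,u/N)}\le1.031.\tag{6}$$
*The ratio tends to $1$ whenever $\min(N,1/u)\to\infty$. In particular, the infimum of $V/U$ over posteriors with $U>0$ is $(1+o(1))/N$.*

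*Proof.* The lower bound is Theorem 1, and the limit is proved in Appendix B. The last assertion follows from (4) and the limit with $u=1/N$. It remains to prove the upper bound for $u\ge u_0$, where $u_0>0$ is fixed.

The estimates of Appendix A hold for each tree separately, so trees with $k$ and $k+1$ levels may be mixed in any proportion. Put $a=(k+1)^{-1/2}$ and $b=k^{-1/2}$. For any $u\in[a,b]$, we obtain posteriors with
$$U=u+o(1),\qquad V\le(a+b)u-ab+o(1)$$
as $N\to\infty$. Only finitely many $k$ are needed, so the errors are uniform on $[u_0,1]$.

To ensure $U\ge u$, apply this construction at a slightly larger value of $u$. Near $u=1$, use $f_N\le1$ instead. Since $b/a\le\sqrt2$,
$$\frac{(a+b)u-ab}{u^2}\le\frac{(a+b)^2}{4ab}\le\frac{4+3\sqrt2}{8}<1.031 .\qquad\blacksquare$$

In words, for large $N$ no method has a substantially better guarantee in terms of $U$ than the better of two simple strategies. The first draws one posterior sample. The second fits every $N$th segment and gives up on the rest.

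## VI. Independent and Identically Distributed Frames

We now turn to a setting in which the segment-wise reduction is very accurate. Let the pairs $(A_i,R_i)$ be i.i.d. with a fixed distribution, and let $A_i$ be bounded. Subtract a constant so that $\mathbb EA_i=0$, and define
$$\mu_i=\mathbb E[A_i|R_i],\quad v_i=\operatorname{Var}(A_i|R_i),\quad g_i=\operatorname{Cov}(A_i,A_i^2|R_i).$$
Let $\sigma^2=\mathbb EA_i^2$ and $\tau^2=\mathbb E\mu_i^2$. Define the two-dimensional vectors
$$\xi_i=\begin{pmatrix}\mu_i\\ \mathbb E[A_i^2|R_i]-\sigma^2\end{pmatrix},\qquad 
\psi_i=\begin{pmatrix}v_i/\sigma^2\\ g_i/(2\sigma^4)\end{pmatrix}-b_0-b_1\mu_i ,\tag{7}$$
where $b_0,b_1\in\mathbb R^2$ are the regression coefficients that make $\mathbb E\psi_i=\mathbb E\mu_i\psi_i=0$. Finally, let
$$\Gamma=\mathbb E\big[(\psi_1^T\xi_2)^2\big].$$

**Theorem 5.** *In this model, assume $\tau>0$. As $N\to\infty$ and $M/N\to\infty$,*
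$$\mathbb E[U-V]=\Big(\frac{\Gamma}{6\sigma\tau}+o(1)\Big)N^{-3}.\tag{8}$$
*Let $\bar\xi_m$ be the mean of $\xi_i$ over $W_m$, and let $\hat a_i$ be the average of*
$$w_{m,i}=\mu_i-\frac{g_i}{2N\sigma^2}+\frac{\psi_i^T\bar\xi_m}{N}\tag{9}$$
*over the segments that contain frame $i$. Then $\mathbb E[U-S(\hat a)]$ has the same expansion (8).*

The proof is in Appendix C. Thus $\hat a$ is optimal to within $o(N^{-3})$ among all estimators, including those that use the entire observation. It averages overlapping estimates, as practical systems do, but only after the free scale and offset of each segment have been fixed as in (9).

The constant $\Gamma$ is positive in simple models. If $A_i$ takes two values, then $A_i^2=\sigma^2+cA_i$ for some $c$. Hence $g_i=cv_i$ and $v_i=\sigma^2+c\mu_i-\mu_i^2$. Substituting into (7) shows that $\Gamma>0$ whenever the support of $\mu_i$ has at least three points.

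## VII. Conclusion

The MMELC estimator gives an upper bound on expected unclipped STOI that a single envelope may be unable to approach. The worst-case gap is $1/4$, and the worst-case ratio is asymptotic to $1/N$. For large $N$, conditional independence alone does not reduce the worst-case gap. Under the i.i.d. assumptions of Theorem 5, the gap is only $O(N^{-3})$, which supports the segment-wise approach in that setting.

We have not determined $f_N$ exactly, nor whether the gap $1/4$ can be approached by arbitrarily long signals at fixed $N$. The extremal posteriors are mathematical constructions, and the size of the gap for recorded speech remains an empirical question.

## Appendix A: Correlation Along the Paths of a Tree

This appendix proves Theorem 3. For a leaf $i$, let $\mathcal P(i)$ be the set of $k$ nodes on its path from the root.

**Lemma 2.** *Assign real numbers $x_a$ to the nodes of a complete $B$-ary tree with $k$ levels. Let $Q_i$ be the sum of $x_a^2$ over the nodes up to and including $i$ in preorder. With the convention $0/0=0$,*
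$$\frac1{B^{k-1}}\sum_{\text{leaves }i}\ \sum_{a\in\mathcal P(i)}\frac{|x_a|}{\sqrt{Q_i}}\le(1+B^{-1/2})^{k-1}.$$

*Proof.* The case $k=1$ is clear. Let $C\ge1$ be the bound for $k-1$ levels, and let $x_0$ be the value at the root. If $x_0=0$, the bound $C$ applies directly to each subtree.

Otherwise, let $E_b$ be the sum of squares in the $b$th subtree, and put
$$P_b=x_0^2+E_1+\dots+E_b,\qquad \beta_b=|x_0|/\sqrt{P_b},\qquad \omega_b=\sqrt{E_b/P_b}.$$
For a leaf in subtree $b$, write $Q_i=P_{b-1}+q_i$, where $q_i\le E_b$ is the corresponding sum within that subtree. Then $q_i/Q_i\le\omega_b^2$. By induction, the average over the leaves of this subtree is at most
$$\beta_{b-1}+C\omega_b\le C(1+\beta_{b-1}\omega_b),$$
where we used $\beta+\omega\le1+\beta\omega$ for $\beta,\omega\in[0,1]$.

The numbers $\beta_{b-1}^2\omega_b^2=\beta_{b-1}^2-\beta_b^2$ sum to at most 1. By Cauchy–Schwarz, the average of $\beta_{b-1}\omega_b$ over $b$ is at most $B^{-1/2}$. ∎

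Now consider one tree in the construction of Sec. V-B. Let it have $D$ nodes, and assume $n=N-D>0$. Every segment ending in this tree contains the set $O$ of $n$ frames that immediately precede its root.

Let $W_m$ end at a leaf $i$. This leaf is always on. Among the earlier nodes, only its ancestors have larger postorder rank, and their ranks increase toward the root. As $\Lambda\to\infty$, the segment is therefore dominated by the first node of $\mathcal P(i)$ that is on. This node has level $j$ with probability
$$\frac1{k-j+1}\prod_{l<j}\frac{k-l}{k-l+1}=\frac1k .$$
In the limit, then,
$$\alpha_m=\frac1k\sqrt{\frac N{N-1}}\sum_{a\in\mathcal P(i)}H_m\delta_a,\qquad \|\alpha_m\|^2=\frac{N-k}{k(N-1)}.\tag{10}$$

Take any $x$, and subtract a constant so that it has mean zero on $O$. If $\bar x_m$ is its mean on $W_m$, then
$$s_m^2\ge\sum_{a\in O}(x_a-\bar x_m)^2\ge n\bar x_m^2 .$$
Consequently $\sqrt{Q_i}\le s_m+\sqrt D\,|\bar x_m|\le(1+\sqrt{D/n})s_m$. By (10),
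$$\langle\alpha_m,e_m(x)\rangle\le\sqrt{\frac N{N-1}}\Bigg[\frac{1+\sqrt{D/n}}{k}\sum_{a\in\mathcal P(i)}\frac{|x_a|}{\sqrt{Q_i}}+\frac1{\sqrt n}\Bigg].$$

By Lemma 2, the average score over the leaves is at most $k^{-1}(1+B^{-1/2})^{k-1}+o(1)$ as $N\to\infty$, uniformly in $x$. At most a fraction $1/B$ of the nodes are not leaves, and $\|\alpha_m\|\le1$ on the segments that end there.

These bounds hold for each tree, whatever precedes it. Choose first $B$ large, then $N$ large, then any finite forest, and finally $\Lambda$ large. This proves Theorem 3. ∎

## Appendix B: Variation of the Segment Norms

This appendix proves the limit in Theorem 4. Let $K\le N$, so that all segments contain $O=\{K,\dots,N\}$, and put $n=|O|$.

**Lemma 3.** *Suppose $s_O(x)=1$, and let $T_m=|s_m(x)^{-1}-s_{m+1}(x)^{-1}|$. For every $J\subseteq\{1,\dots,K-1\}$,*
$$\sum_{m<K}T_m\le2\sqrt{N/n},\qquad \sum_{m\in J}T_m\le2+\frac{2|J|^{3/2}}{\sqrt n}.\tag{11}$$

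*Proof.* Call a sequence $(q_m)$ *admissible* if it is the sum of a nonincreasing and a nondecreasing nonnegative sequence. In that case, for $t>0$, the sequence $e^{-tq_m}$ is a product of two monotone sequences in $[0,1]$, so its total variation is at most 2. By the identity
$$y^{-1/2}=\int_0^\infty e^{-ty}\frac{dt}{\sqrt{\pi t}},\tag{12}$$
the total variation of $(1+q_m)^{-1/2}$ is also at most 2.

For the first inequality, use
$$e^{-ts_I^2}=\sqrt{t|I|/\pi}\int_{\mathbb R}\exp\Big(-t\sum_{i\in I}(x_i-c)^2\Big)\,dc .$$
For each $c$, the sequence $\sum_{i\in W_m\setminus O}(x_i-c)^2$ is admissible. Applying the formula to $W_m$ and then to $O$ shows that $e^{-ts_m^2}$ has total variation at most $2\sqrt{N/n}\,e^{-t}$. Integrating as in (12) gives the first inequality.

For the second, assume that $x$ has mean zero on $O$. Let $F=J\cup(J+N)$. This set is disjoint from $O$ and meets each segment in exactly $|J|$ frames. Put
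$$p_m=s_{W_m\setminus F}^2\ge1,\qquad q_m=\sum_{i\in W_m\cap F}x_i^2 .$$
The sequence $(q_m)$ is admissible.

Let $c$ and $c'$ be the means of $x$ on $W_m$ and on $W_m\setminus F$. Both sets contain $O$, so $|c|,|c'|\le s_m/\sqrt n$. Since the mean minimizes the sum of squared deviations,
$$p_m+\sum_{W_m\cap F}(x_i-c)^2\le s_m^2\le p_m+\sum_{W_m\cap F}(x_i-c')^2 .$$
The triangle inequality gives $|s_m-\sqrt{p_m+q_m}|\le s_m\sqrt{|J|/n}$, and hence
$$\big|s_m^{-1}-(p_m+q_m)^{-1/2}\big|\le\sqrt{|J|/n}.$$

For $m\in J$ we have $p_m=p_{m+1}\ge1$. Convexity of $y^{-1/2}$ therefore gives
$$T_m\le\big|(1+q_m)^{-1/2}-(1+q_{m+1})^{-1/2}\big|+2\sqrt{|J|/n}.$$
Summing over $J$ finishes the proof. ∎

Fix an integer $L\ge2$, and let $\min(N,1/u)$ be large. Let $K=G(L+1)$ be the largest multiple of $L+1$ not exceeding $(1-1/L)\min(N,1/u)$. Then $n-1\ge N/L\ge G$, so there are orthonormal zero-sum vectors $\phi_1,\dots,\phi_G$ supported on $O$.

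Divide the segments into $G$ consecutive groups of $L+1$. In group $g$, let the vectors $t_m$ be $\phi_g$ multiplied in turn by
$$\tfrac12,\ -1,\ 1,\ \dots,\ (-1)^{L-1},\ \tfrac12(-1)^L .$$
Thus $\sum_m\|t_m\|=GL$.

We bound $\sum_m\langle t_m,e_m(x)\rangle$ for arbitrary $x$. It vanishes if $s_O(x)=0$, so normalize to $s_O(x)=1$. The numbers $y_g=\langle\phi_g,x\rangle$ then satisfy $\sum_g y_g^2\le1$. If group $g$ starts at segment $m$, its contribution is
$$\frac{y_g}2\sum_{j=0}^{L-1}(-1)^j\big(s_{m+j}^{-1}-s_{m+j+1}^{-1}\big)\le\frac{|y_g|}{2}\sum_{j=0}^{L-1}T_{m+j}.$$

At most $L^2$ groups have $|y_g|>1/L$. Apply the second bound in (11) to these groups, with $|J|\le L^3$, and the first bound to the others. This yields
$$\sum_m\langle t_m,e_m(x)\rangle\le1+L^5N^{-1/2}+L^{-1/2}.\tag{13}$$

Put $\lambda=u(1+1/L)$, so that $\lambda K\le1$. Lemma 1, applied to the vectors $\lambda Kt_m$, gives posteriors with $\alpha_m\to\lambda t_m$. For these, $U\to u$, and the limit of $V$ is at most $\lambda/K$ times the right side of (13). Hence, as $\min(N,1/u)\to\infty$,
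$$\limsup\frac{f_N(u)}{\max(u^2,u/N)}\le\frac{L+1}{L-1}\,(1+L^{-1/2}).$$
Letting $L\to\infty$ proves the limit in Theorem 4. ∎

## Appendix C: Expansion of the Gap

This appendix proves Theorem 5. Implied constants depend only on the distribution of $(A_1,R_1)$.

Call $W_m$ *good* if, for every interval $I\subseteq W_m$, the sums over $I$ of $\xi_i$, $\psi_i$, $\mu_i\psi_i$ and $\mu_i^2-\tau^2$ all have norm at most $N^{0.6}$. These variables are bounded and centered. By Hoeffding's inequality [10] and a union bound, the probability that a segment is not good decays faster than every power of $N$.

### 1) The MMELC direction

Condition on $R$, and let $W_m$ be good. Put $Z_i=(A_i,A_i^2-\sigma^2)^T$, and let $\bar Z$ be its mean over $W_m$. When $\bar Z$ is near zero,
$$e_m(A)=N^{-1/2}\Phi(\bar Z)H_mA,\qquad \Phi(p,q)=(\sigma^2+q-p^2)^{-1/2}.$$
Modify $\Phi$ outside a fixed small neighborhood of zero so that it is smooth and compactly supported. Since $\mathbb E[\bar Z|R]=\bar\xi_m=O(N^{-0.4})$, Hoeffding's inequality shows that using the modified formula changes $\alpha_m$ by an exponentially small amount.

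Given $R$, the vector $\bar Z-(Z_i-\xi_i)/N$ is independent of $A_i$, with mean $\bar\xi_m$ and covariance $O(1/N)$. Taylor expansion about this vector gives
$$\mathbb E[(A_i-\mu_i)\Phi(\bar Z)\mid R]=N^{-1}(v_i,g_i)\nabla\Phi(\bar\xi_m)+O(N^{-2}).$$
Also $c_m:=\mathbb E[\Phi(\bar Z)|R]=\Phi(\bar\xi_m)+O(1/N)$. Thus $\alpha_m$ is $c_mN^{-1/2}H_m$ applied to a vector with entries
$$\mu_i+N^{-1}(v_i,g_i)\nabla\log\Phi(\bar\xi_m)+O(N^{-2}).$$
Here
$$\nabla\log\Phi(p,q)=\Big(\frac p{\sigma^2},\ -\frac1{2\sigma^2}+\frac q{2\sigma^4}\Big)^T+O(p^2+q^2).$$

Now substitute (7). The term containing $b_0$ is constant in $i$ and is removed by $H_m$. The term containing $b_1$ is absorbed, with error $O(N^{-2})$, by factoring out $1+b_1^T\bar\xi_m/N$. We obtain
$$\alpha_m=\frac{1+o(1)}{\sigma\sqrt N}\,H_mz_m,\qquad z_{m,i}=w_{m,i}+O(N^{-1.8}),\tag{14}$$
where the prefactor is a scalar. Put $\nu_m=\|H_mz_m\|$. Uniformly over good segments,
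$$\nu_m^2=(\tau^2+o(1))N,\qquad \frac{\|\alpha_m\|}{2\nu_m^2}=\frac{1+o(1)}{2\sigma\tau N}.\tag{15}$$

### 2) Disagreement between segments

Define
$$\mathcal D=\frac1N\sum_{m<m'}\|w_m-w_{m'}\|^2_{W_m\cap W_{m'}} .$$
If $m'=m+h$ with $h<N$, then $\bar\xi_m-\bar\xi_{m'}$ depends only on the $2h$ frames outside the overlap. It is therefore independent of every $\psi_i$ in the overlap, and the corresponding summand has expectation exactly $2h(N-h)\Gamma/N^4$. Hence
$$\mathbb E\mathcal D=\sum_{h=1}^{N-1}(K-h)\frac{2h(N-h)\Gamma}{N^5}=\Big(\frac\Gamma3+o(1)\Big)\frac K{N^2}.\tag{16}$$
We will also use, frame by frame, the identity
$$\sum_{1\le j<l\le p}(y_j-y_l)^2=p\sum_{j=1}^p(y_j-\bar y)^2 .\tag{17}$$

### 3) Upper bound

At most $2N$ frames belong to fewer than $N$ segments. Since $\mathbb E\|\bar\xi_m\|^2=O(1/N)$, these frames contribute $O(1/N)=o(K/N^2)$ to $\mathbb E\sum_m\|\hat a-w_m\|_{W_m}^2$. By (17), the other frames contribute at most $\mathbb E\mathcal D$.

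On good segments, $\|z_m-w_m\|_{W_m}^2=O(N^{-2.6})$. The triangle inequality in $L^2$ therefore gives
$$\mathbb E\sum_{m\text{ good}}\|\hat a-z_m\|^2_{W_m}\le(\Gamma/3+o(1))K/N^2 .$$

On a good segment, the entries of $\hat a-z_m$ are $O(1/N)$. The angle $\theta$ between $H_m\hat a$ and $H_mz_m$ is thus $o(1)$, and $\sin\theta\le\|\hat a-z_m\|_{W_m}/\nu_m$. Since $\Delta_m(\hat a)=\|\alpha_m\|(1-\cos\theta)$ there, and $\Delta_m\le2$ on the other segments, (15) gives
$$\mathbb E[U-S(\hat a)]\le\Big(\frac\Gamma{6\sigma\tau}+o(1)\Big)N^{-3}.\tag{18}$$

### 4) Lower bound

Fix $R$ and any $x$. For good $m$, put $\eta_m=\nu_me_m(x)-H_mz_m$. Since $\|e_m(x)\|\le1$,
$$\Delta_m(x)\ge\frac{\|\alpha_m\|}{2\nu_m^2}\,\|\eta_m\|^2.\tag{19}$$

Take good segments $m<m'$ whose overlap $O$ has at least $N^{0.9}$ frames, and let $b=H_O(z_m-z_{m'})$. Both $H_O(z_m+\eta_m)$ and $H_O(z_{m'}+\eta_{m'})$ are positive multiples of $H_Ox$. It follows that
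$$\|\eta_m-\eta_{m'}\|_O^2\ge\|b\|^2-\langle b,e_O(x)\rangle^2.\tag{20}$$
If $H_Ox=0$, the last term vanishes. Otherwise,
$$\|e_O(x)-e_O(z_m)\|\le2\|\eta_m\|/\|H_Oz_m\|.\tag{21}$$

By (14) and goodness, the differences $d_i=z_{m,i}-z_{m',i}$ on $O$ are $O(N^{-1.4})$. Moreover, for large $N$,
$$\sum_{i\in O}d_i=O(N^{-0.8}),\quad \sum_{i\in O}d_iz_{m,i}=O(N^{-0.8}),\quad \|H_Oz_m\|^2\ge\tfrac12\tau^2|O|.$$
These estimates imply
$$\|b\|^2=\|w_m-w_{m'}\|_O^2+O(N^{-2.2}),$$
$$\langle b,e_O(z_m)\rangle^2=O(N^{-2.5}),\qquad \|b\|^2/\|H_Oz_m\|^2=O(N^{-2.8}).$$
Together with (20) and (21), they give
$$\|w_m-w_{m'}\|_O^2\le\|\eta_m-\eta_{m'}\|_O^2+O(N^{-2.2})+O(N^{-2.8})\|\eta_m\|^2 .$$

Let $\mathcal D'$ be the part of $\mathcal D$ that comes from these pairs. Sum the last inequality over the at most $KN$ pairs and divide by $N$. Each frame lies in at most $N$ segments, so (17) yields
$$\mathcal D'\le(1+o(1))\sum_{m\text{ good}}\|\eta_m\|^2+O(KN^{-2.2}),$$
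uniformly in $x$. Since $\mathcal D'$ does not depend on $x$, (15) and (19) give
$$U-V\ge\frac{1-o(1)}{2\sigma\tau NK}\,\mathcal D'-O(N^{-3.2}).$$

By the summands in (16), pairs with overlap below $N^{0.9}$ contribute $O(KN^{-2.2})$ to $\mathbb E\mathcal D$. Pairs containing a segment that is not good contribute $o(K/N^2)$. Thus $\mathbb E\mathcal D'=(\Gamma/3+o(1))K/N^2$, and
$$\mathbb E[U-V]\ge\Big(\frac\Gamma{6\sigma\tau}-o(1)\Big)N^{-3}.$$
Combining this with (18) and $S(\hat a)\le V$ proves Theorem 5. ∎
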